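\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Zd}{\mathbb Z^d}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\si}{\sigma}
\newcommand{\La}{\Lambda}
\newcommand{\caE}{\mathcal E}
\newcommand{\caK}{\mathcal K}
\newcommand{\caA}{\mathcal A}
\newcommand{\caB}{\mathcal B}
\newcommand{\caC}{\mathcal C}
\newcommand{\caN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Dis}{Dis}
\DeclareMathOperator{\Bad}{Bad}
\DeclareMathOperator{\Int}{Int}
\newcommand{\step}[2]{\medskip\noindent{\bf Step #1} (#2).\newline}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
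\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Weak Poincar\'e inequality for Markov random fields\\ at low temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what the weak Poincar\'e inequality says about Markov random fields on $\Zd$ outside the uniqueness regime. If the remainder term is the squared supremum norm, then for translation-invariant fields it is equivalent to the Poincar\'e inequality. If the remainder is the sum of the squared oscillations, it is strictly weaker. We prove it in this form for every translation-invariant finite-range interaction of Ising spins, $d\geq2$, that has a plus and a minus phase obeying a Peierls bound with a small enough parameter. In both phases the Glauber dynamics then relaxes in $L^2$ faster than any power of time. No monotonicity or symmetry is assumed. In contrast, in the plus state of the three-dimensional plaquette model at low temperature, the spin autocorrelation is bounded above and below by negative powers of time.
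\end{abstract}

\section{Introduction}

Variance inequalities link the fluctuations of a Gibbs measure to the relaxation of its Glauber dynamics. The Poincar\'e inequality, which bounds the variance by the Dirichlet form, amounts to exponential relaxation in $L^2$. The weak Poincar\'e inequality of R\"ockner and Wang \cite{rw} allows a remainder $r\Phi(f)$, at the price of a constant $\alpha(r)$ in front of the Dirichlet form, and describes slower relaxation.

Chazottes, Redig and V\"ollering \cite{crv} studied both inequalities for Markov random fields by means of disagreement percolation. They mention two remainders: the squared supremum norm, and the sum $\|\delta f\|_2^2$ of the squared single-site oscillations. When the disagreement clusters are subcritical, uniformly in the conditioning, they give a power law for $\alpha(r)$ and a polynomial bound on the relaxation. Under that hypothesis, however, the field is completely analytic \cite{vdbm}, so the relaxation is in fact exponential \cite{sz}.

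This leaves a question. Is the weak Poincar\'e inequality ever really weaker than the Poincar\'e inequality for a translation-invariant Markov field, and is the polynomial rate ever the true one? The natural place to look is the coexistence regime. There the plus phase of the Ising model is known to satisfy the uniform variance inequality $\Var(f)\leq C\|\delta f\|_2^2$ at low temperature \cite{cckr}.

Relaxation within a phase has mostly been studied for the ferromagnetic Ising model. Huse and Fisher \cite{hf} predicted a decay $e^{-c\sqrt t}$ in $d=2$ and an exponential decay in $d\geq3$; see \cite{bm} for rigorous results on the slowdown. In the plane, the mixing time with plus boundary condition was shown to be at most quasi-polynomial in \cite{lmst}, and polynomial in \cite{gg}. For mixing within a phase in other geometries, see \cite{gs,ps}. Closest to our work is that of Galanis and \v Stefankovi\v c \cite{gal}. They obtain weak Poincar\'e inequalities for finite low-temperature systems by exchanging the disagreement components of two independent samples.

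In this paper we answer the question in three parts. First, the choice of the remainder is decisive. For a translation-invariant field, the weak Poincar\'e inequality with $\Phi(f)=\|f\|_\infty^2$, or with $\Phi(f)=\|\delta f\|_q^2$ and $q>2$, implies the Poincar\'e inequality.

Second, the inequality with $\Phi(f)=\|\delta f\|_2^2$ survives phase coexistence, with a rate better than any power. Suppose that a translation-invariant finite-range interaction of Ising spins has a plus and a minus phase satisfying the Peierls bound of Definition \ref{phase}. Our main result is that in either phase, for $d\geq2$,
\[
\Var(S_tf)\leq C\exp\big(-c(\log t)^{1+\frac1{5d-1}}\big)\,\|\delta f\|_2^2 .
\]
This covers the low-temperature coexistence line of every Pirogov--Sinai model whose ground states are the two constant configurations. To our knowledge, no superpolynomial bound was known in this generality in any dimension. For local functions in the planar Ising model, faster decay is known \cite{lmst}.

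The exchange of whole disagreement clusters gives only a power law. Indeed a droplet of surface $n$ has probability $e^{-cn}$, and sweeping through it costs a factor $e^{Cn}$. To do better we bring in an auxiliary configuration containing a very large interface, held in place by a very weak field. We slide this interface into the droplet and hand the protruding slice over to the auxiliary configuration. Once the slice has been handed over, the total energy has changed only where the two interfaces cross. No information on the shape or the rigidity of interfaces is needed.

Third, the polynomial rate does occur. The plus state of the three-dimensional plaquette model at low temperature is translation invariant and has exponentially decaying correlations. We show that its optimal $\alpha(r)$ and its spin autocorrelation both lie between two power laws. In this model a droplet pays only for its edges, and the barrier that protects it is proportional to its energy. Size-dependent barriers in such models were pointed out in the physics literature \cite{shs,lip}.

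Section \ref{setting} fixes the notation and collects the basic estimates. Section \ref{weak} deals with the choice of the remainder and with polynomial bounds. The main theorem is proved in section \ref{two}, and the plaquette model is treated in section \ref{plaq}.

\section{Setting}\label{setting}

\subsection{Configurations and functions}

Let $\Omega=\{-1,+1\}^{\Zd}$, $d\geq2$. Distances are taken in the supremum norm, $B_m=[-m,m]^d\cap\Zd$, and $N_s(A)$ is the set of sites within distance $s$ of $A$. A set is \emph{$s$-connected} if it is connected through steps of length at most $s$, and \emph{connected} if it is $1$-connected. The \emph{inner boundary} of $A$ consists of the sites of $A$ with a nearest neighbor outside $A$. By the isoperimetric inequality it has at least $c|A|^{1-1/d}$ elements when $A$ is finite.

We write $\si^A$ for $\si$ with the spins in $A$ reversed, and
\[
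\nabla_Af(\si)=f(\si^A)-f(\si),\qquad \delta_xf=\sup_\si|\nabla_xf(\si)|,\qquad \|\delta f\|_q^q=\sum_x(\delta_xf)^q .
\]
Given a probability measure $\Pr$ on $\Omega$, we put $\caE(f,f)=\sum_x\int(\nabla_xf)^2\,d\Pr$.

Inequalities are stated for local functions. They extend to continuous functions with $\|\delta f\|_2<\infty$, by freezing the spins outside $B_m$ and letting $m\to\infty$. Positive constants $C,c$ may change from line to line. They depend only on $d$, the interaction and the flip rates.

\subsection{Markov random fields and Glauber dynamics}

We consider Hamiltonians $H(\si)=-\sum_XJ_X\prod_{x\in X}\si_x$, where the $J_X$ are bounded and vanish when $X$ has diameter larger than a fixed $R\geq1$. The inverse temperature is included in $H$. A probability measure $\Pr$ is a Gibbs measure if, for all finite $A$ and all $\varphi\geq0$,
\begin{equation}\label{gibbs}
\int\varphi(\si^A)\,d\Pr(\si)=\int\varphi(\si)\,e^{H(\si)-H(\si^A)}\,d\Pr(\si).
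\end{equation}

By Glauber dynamics we mean any spin-flip process whose rates have finite range, are bounded above and away from zero, and satisfy detailed balance for $H$; see \cite{ligg}. Its semigroup $S_t$ is self-adjoint in $L^2(\Pr)$, and for local $f$
\begin{equation}\label{dyn}
\frac{d}{dt}\Var(S_tf)\leq-c\,\caE(S_tf,S_tf),\qquad \caE(S_tf,S_tf)\leq \frac Ct\Var(f).
\end{equation}
The semigroup need not contract $\|\delta f\|_2$. But in the basic coupling, a discrepancy at $x$ reaches $y$ by time $t$ with probability at most $\min(1,e^{Ct-c|x-y|})$. Young's inequality therefore gives
\begin{equation}\label{speed}
\|\delta S_tf\|_2\leq C(1+t)^d\,\|\delta f\|_2 .
\end{equation}

\subsection{Exchanging spins between two configurations}

Let $\Dis=\Dis(\si,\eta)=\{x:\si_x\neq\eta_x\}$. Its $R$-connected components are called \emph{clusters}, and $\caC_x$ is the cluster of $x$ (empty if $x\notin\Dis$). For a finite set $S\subset\Dis$ put
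\[
\partial S=(\Dis\setminus S)\cap N_R(S).
\]
Flipping $S$ in both configurations exchanges their spins on $S$ and preserves $\Dis$. The contribution of $X$ to $H(\si)+H(\eta)$ can change only if $X$ meets both $S$ and $\Dis\setminus S$. So the total energy changes by at most $C|\partial S|$. In particular, exchanging a whole cluster costs nothing, as observed by van den Berg \cite{vdb}.

Suppose that $\Pr$ and $\nu$ are Gibbs measures and that $S$ \emph{is a function of $\Dis$ alone}. Applying \eqref{gibbs} for each value of $S$, we get for $\varphi\geq0$
\begin{equation}\label{exch}
\iint\varphi(\si^S)\,\one\{|\partial S|\leq w\}\,d\Pr(\si)\,d\nu(\eta)\leq e^{Cw}\int\varphi\,d\Pr .
\end{equation}
To exchange a set one site at a time we use the following cut-width bound; compare \cite{bkmp}.

\begin{lemma}\label{width}
Every finite $K\subset\Zd$ has an enumeration such that, for each initial segment $S$, at most $C|K|^{1-1/d}$ sites of $K\setminus S$ lie in $N_R(S)$.
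\end{lemma}

\begin{proof}
Let $|K|=v\geq2$, and tile $\Zd$ by cubes of side $s=\lfloor(v/2)^{1/d}\rfloor$. By averaging over translates of the tiling, we can arrange that at most $2dRv/s$ sites of $K$ are within distance $R$ of a cube other than their own. List the cubes one after the other, and enumerate $K$ recursively inside each. The best bound $W(v)$ for sets of at most $v$ sites thus satisfies $W(v)\leq Cv^{1-1/d}+W(\lfloor v/2\rfloor)$.
\end{proof}

We fix one such enumeration for each $K$.

\subsection{Contours and phases}

Let $I(\si)$ be the set of sites having a nearest neighbor of opposite spin. Its connected components are the \emph{contours} of $\si$. Let $\gamma$ be a finite contour. Every unit square contains an even number of bonds that join opposite spins and have their endpoints in $\gamma$. These bonds therefore form the edge boundary of a unique finite set $\Int\gamma$. This set lies in the bounding box of $\gamma$, and $|\Int\gamma|\leq C|\gamma|^{d/(d-1)}$. Flipping it erases $\gamma$ and leaves the other contours unchanged.

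Put $\theta=1/(2R+6)$. A finite connected set $Y$ is \emph{heavy} for $\si$ if $|Y\cap I(\si)|\geq\theta|Y|$. We fix $\varepsilon=\varepsilon(d,R)>0$ so small that
\begin{equation}\label{eps}
\sum_{Y\ni0\text{ connected},\ |Y|\geq m}(2|Y|+1)^d\,(2\varepsilon^\theta)^{|Y|}\leq e^{-2m}\qquad\text{for all }m\geq1 .
\end{equation}

\begin{definition}\label{phase}
A Gibbs measure $\Pr$ is a \emph{plus phase} (a \emph{minus phase}) if
\begin{equation}\label{peierls}
\Pr\big(F\subset I(\si)\big)\leq\varepsilon^{|F|}\qquad\text{for all finite }F\subset\Zd,
\end{equation}
and if erasing all contours almost surely gives the constant configuration $+$ (respectively $-$).
\end{definition}

Under \eqref{peierls}, disjoint sets $Y_i$ are all heavy with probability at most $\prod_i(2\varepsilon^\theta)^{|Y_i|}$. So, for a given $x$, each of the following events has probability at most $e^{-2m}$:
\begin{itemize}
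\item $x$ lies in a heavy set of at least $m$ sites;
\item $x$ lies in the bounding box of a contour of at least $m$ sites.
\end{itemize}
In particular, erasing all contours is almost surely well defined.

\begin{lemma}\label{chain}
Let $K$ be a finite $R$-connected set and $x\in K$. Let $\mathcal G$ be a minimal family of finite contours, each belonging to $\si$ or to $\eta$, whose interiors cover $K$. Put $m=\sum_{\gamma\in\mathcal G}|\gamma|$. Then $m\geq c|K|^{1-1/d}$, and $x$ lies in a set $Y$ that is heavy for $\si$ or for $\eta$, with $m/2\leq|Y|\leq(R+3)m$.
\end{lemma}

\begin{proof}
The first claim follows from $|K|\leq C\sum_{\mathcal G}|\gamma|^{d/(d-1)}$. Call two members of $\mathcal G$ adjacent if their interiors are within distance $R$. This graph is connected.

Let $\gamma,\gamma'$ be adjacent. By minimality $\Int\gamma\not\subset\Int\gamma'$. The $R$-neighborhood of the bounding box of $\gamma$ thus meets both $\Int\gamma'$ and its complement, and so it meets $\gamma'$. Hence $\gamma$ can be joined to $\gamma'$ by at most $(R+1)|\gamma|$ sites.

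Join each contour in this way to its parent in a rooted spanning tree. Join $x$, by at most $m$ sites, to a contour whose interior contains it. Together with the contours, this gives a connected set $Y$ of at most $(R+3)m$ sites. The contours of one of the two configurations occupy at least $m/2$ of them.
\end{proof}

Let $\si,\si'$ be independent samples of a plus phase. A site of disagreement carries a minus spin in one of them, so it lies in the interior of a contour. Lemma \ref{chain} gives
\begin{equation}\label{tail}
\Pr\otimes\Pr\,\big(|\caC_x|\geq v\big)\leq C\exp\big(-cv^{1-1/d}\big).
\end{equation}

\subsection{A sufficient condition}\label{suff}

Let $H_0$ be translation invariant. Assume the Peierls condition $H_0(\si)-H_0(\pm)\geq c|I(\si)|$ for all finite perturbations $\si$ of either constant configuration. For large $\beta$, Pirogov--Sinai theory \cite{zah}, \cite[Chapter 7]{fv} provides a field $h(\beta)$ for which $H=\beta(H_0-h\sum_x\si_x)$ has the following property. In a finite volume without holes, with a constant boundary condition of either sign, given thick contours $\Gamma_1,\dots,\Gamma_k$ are all external contours with probability at most $\prod_ie^{-c\beta|\Gamma_i|}$. Given the external contours, their interiors are independent systems of the same kind. Here $c$ does not depend on $\beta$, and the thick contours cover $I(\si)$.

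This implies \eqref{peierls}, by induction on the volume. If $F\subset I(\si)$, each site of $F$ lies on or inside an external contour. Applying the induction hypothesis in the interiors, we bound the probability by $\varepsilon^{|F|}\sum\prod_i(e^{-c\beta}/\varepsilon)^{|\Gamma_i|}$, the sum running over the possible families of such contours. Generate a family by choosing each time the contour that covers the first site of $F$ not yet covered. For large $\beta$ each choice has total weight at most $1$, so the sum is at most $1$.

The estimates are uniform in the volume. Limit points of the measures in cubes with plus and minus boundary conditions are therefore a plus and a minus phase.

\section{The weak Poincar\'e inequality}\label{weak}

\begin{definition}
The measure $\Pr$ satisfies the weak Poincar\'e inequality with remainder $\Phi$ if there is a non-increasing function $\alpha:(0,1/2]\to(0,\infty)$ such that, for all local $f$ and all $r$,
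\begin{equation}\label{wpi}
\Var(f)\leq\alpha(r)\,\caE(f,f)+r\,\Phi(f).
\end{equation}
\end{definition}

\subsection{The choice of the remainder}

For infinite product measures, a collapse of the following kind was found by Barthe, Cattiaux and Roberto \cite{bcr}.

\begin{theorem}\label{collapse}
Let $\Pr$ be translation invariant. Suppose that \eqref{wpi} holds with $\Phi(f)=\|f\|_\infty^2$, or with $\Phi(f)=\|\delta f\|_q^2$ for some $q>2$. Then $\Var(f)\leq6\,\alpha(1/4)\,\caE(f,f)$ for all local $f$.
\end{theorem}

\begin{proof}
Let $g_n$ be the average of $n$ translates, with disjoint supports, of a local function $g$. Then $\caE(g_n,g_n)=\caE(g,g)/n$ and $\Phi(g_n)\leq\Phi(g)$, so $\Var(g_n)\to0$. Consequently the covariance of a fixed local function with far translates of $g$ tends to zero. That is, $\Pr$ is mixing.

Let $f$ be local, with mean $0$ and variance $1$. By mixing, we can choose translates $f_1,\dots,f_n$ with disjoint supports whose joint law is within $1/n$ of the product law in total variation. Then $F_n=n^{-1/2}\sum_if_i$ is asymptotically standard Gaussian, and
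\[
\Var(\sin F_n)\to\tfrac12(1-e^{-2})>\tfrac14+\tfrac16 .
\]
Moreover $\caE(\sin F_n,\sin F_n)\leq\caE(f,f)$, $\|\sin F_n\|_\infty\leq1$ and $\|\delta\sin F_n\|_q\leq n^{1/q-1/2}\|\delta f\|_q$. Apply \eqref{wpi} to $\sin F_n$ with $r=1/4$.
\end{proof}

From now on $\Phi(f)=\|\delta f\|_2^2$. Since $\caE(f,f)\leq\|\delta f\|_2^2$, inequality \eqref{wpi} then implies the uniform variance inequality.

\subsection{A covariance inequality}

Let $\si,\si'$ be independent samples of a Gibbs measure $\Pr$, and let $\xi=\si\si'$ be their sitewise product. A family $\caK=\caK(\xi)$ of finite sets is \emph{admissible} if, almost surely:
\begin{itemize}
\item each site $x$ lies in finitely many members of $\caK$, and their number is odd exactly when $\xi_x=-1$;
\item flipping a member of $\caK$ in both samples leaves $H(\si)+H(\si')$ unchanged.
\end{itemize}
For instance, the clusters form an admissible family if they are finite. The next lemma is a bilinear, infinite-volume form of the argument in \cite{gal}, which rests on Enflo's inequality for the discrete cube \cite{enflo}. We need the bilinear form because $S_t$ need not contract $\Phi$.

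\begin{lemma}\label{cov}
Let $\caK$ be admissible, and let $\caK=\caK'\cup\caK''$ be a splitting determined by $\xi$. For local $f,g$,
\[
|\Cov(f,g)|\leq\Big(\Var(f)\,\E\sum_{K\in\caK'}(\nabla_Kg(\si))^2\Big)^{\frac12}+\Big(\Var(g)\,\E\sum_{K\in\caK''}(\nabla_Kf(\si))^2\Big)^{\frac12}.
\]
In particular, $\Var(f)\leq\E\sum_{K\in\caK}(\nabla_Kf(\si))^2$.
\end{lemma}

\begin{proof}
Assume that $f,g$ have mean zero. By \eqref{gibbs}, the law of $\si$ given $\xi$ is invariant under the flip of any member of $\caK$. Let $K_1,\dots,K_m$ be the members that meet the support of $f$ or $g$. For $u$ uniform in $\{-1,+1\}^m$, let $F(u)$ and $G(u)$ be the values of $f$ and $g$ after flipping in $\si$ the sets $K_i$ with $u_i=-1$. Flipping all the $K_i$ turns $\si$ into $\si'$ on both supports. In terms of Fourier--Walsh coefficients, we get
\[
\Cov(f,g)=\tfrac12\,\E\big[(F(u)-F(-u))(G(u)-G(-u))\big]=2\,\E\sum_{|V|\text{ odd}}\widehat F(V)\widehat G(V).
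\]
Each $V$ in the sum contains an index from $\caK'$ or, failing that, one from $\caK''$. Apply the Cauchy--Schwarz inequality to the two parts, and use $\sum_{V\ni i}\widehat G(V)^2=\frac14\E_u(\nabla_iG)^2$ and the same identity for $F$.
\end{proof}

\subsection{Polynomial bounds}

\begin{corollary}\label{poly}
Suppose that for every $n\geq1$ an admissible family can be split so that, for all local $f$,
\begin{equation}\label{split}
\E\sum_{K\in\caK'}(\nabla_Kf)^2\leq e^{Cn}\caE(f,f),\qquad \E\sum_{K\in\caK''}(\nabla_Kf)^2\leq Ce^{-cn}\|\delta f\|_2^2 .
\end{equation}
Then \eqref{wpi} holds with $\alpha(r)\leq r^{-C}$, and $\Var(S_tf)\leq Ct^{-c}\|\delta f\|_2^2$.
\end{corollary}

\begin{proof}
The first claim follows from Lemma \ref{cov}, with $n$ of order $\log(1/r)$. It implies $\Var(f)\leq C\|\delta f\|_2^2$. Next insert \eqref{split} in Lemma \ref{cov}, take $g=S_{2t}f$ and use \eqref{dyn}:
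\[
\Var(S_tf)=\Cov(f,S_{2t}f)\leq C\big(e^{Cn}t^{-1/2}+e^{-cn}\big)\|\delta f\|_2^2 .
\]
Choose $n$ to be a small multiple of $\log t$.
\end{proof}

\begin{proposition}\label{one}
The conclusions of Corollary \ref{poly} hold in every plus phase, whether or not $H$ is translation invariant.
\end{proposition}

\begin{proof}
Let $\caK'$ consist of the clusters with at most $n^{d/(d-1)}$ sites, and $\caK''$ of the others. Telescope $\nabla_Kf$ along the enumeration of Lemma \ref{width}, and change measure conditionally on $\xi$ as in \eqref{exch}. For $K\in\caK'$ this gives
\[
\E\big[(\nabla_Kf)^2\mid\xi\big]\leq|K|\,e^{Cn}\sum_{x\in K}\E\big[(\nabla_xf)^2\mid\xi\big].
\]
The clusters are disjoint, so the first bound in \eqref{split} follows. The second follows from \eqref{tail} and $(\nabla_Kf)^2\leq|K|\sum_{x\in K}(\delta_xf)^2$.
\end{proof}

\section{Two coexisting phases}\label{two}

\begin{theorem}\label{main}
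Let $d\geq2$ and $\vartheta=1-\frac1{5d}$. Suppose that $H$ is translation invariant and has a plus phase $\Pr^+$ and a minus phase $\Pr^-$, in the sense of Definition \ref{phase}. Then both satisfy the weak Poincar\'e inequality with $\Phi(f)=\|\delta f\|_2^2$ and
\[
\alpha(r)\leq\exp\big(C(\log(1/r))^{\vartheta}\big).
\]
Moreover, in both phases, for all local $f$ and $t\geq1$,
\[
\Var(S_tf)\leq C\exp\big(-c(\log t)^{1/\vartheta}\big)\,\|\delta f\|_2^2 .
\]
\end{theorem}

By subsection \ref{suff}, the hypothesis holds at low temperature on the coexistence line of the models considered there.

\begin{proof}
It suffices to treat $\Pr=\Pr^+$. We show that for all large $n$
\begin{equation}\label{goal}
\Var(f)\leq e^{Cn^\vartheta}\caE(f,f)+Ce^{-cn}\|\delta f\|_2^2 .
\end{equation}
We write $a\lesssim a'$ for $a\leq C(\log n)^Ca'$, and set
\[
b=\lceil(\log n)^2\rceil,\quad\rho=b^6,\quad\ell=n^{1/(d-1)},\quad\Delta=n\ell^{4/5},\quad\La_0=B_{n^4}.
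\]
A droplet of surface $n$ has volume at most of order $n\ell$. We will remove it in slices of volume of order $\Delta$. Note that $\Delta^{1-1/d}=n^\vartheta$. There are six steps.

\step{1}{Coarse graining}
Let $\bar\si$ be obtained from $\si$ by erasing the contours with fewer than $b$ sites. Let $\Bad(\si)$ be the union of the heavy sets $Y$ with $b/2\leq|Y|\leq b^5$. Then $I(\bar\si)\subset\Bad(\si)$. The spins in $N_\rho(x)$ determine $\bar\si_x$ and whether $x\in\Bad(\si)$.

Let $\La$ be a box whose volume is at most a fixed power of $n$, so that $|\La|e^{-b}\to0$. For $s\geq1$,
\begin{align}
\Pr^\pm\big(\Bad(\si)\cap\La=\emptyset\text{ and }\bar\si=\pm\text{ on }\La\big)&\geq1-2|\La|e^{-b},\label{typ}\\
\Pr^\pm\big(|\Bad(\si)\cap\La|>s\rho^d\big)&\leq e^{-s}.\label{bad}
\end{align}
The first bound follows from the estimates after Definition \ref{phase}. For the second, take a maximal disjoint family among the sets $Y$ above that meet $\La$. Every such $Y$ meets a member of the family, so on the event in \eqref{bad} the family has more than $s$ members. This has probability at most $(|\La|e^{-b})^{s}$.

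We call $\si$ \emph{regular} if $|\Bad(\si)\cap\La_0|\leq2n\rho^d$. We call it \emph{quiet} on a set if that set misses $\Bad(\si)$ and $\bar\si=+$ there.

Now consider a pair $(\si,\eta)$. A cluster is \emph{large} if it has at least $b^3$ sites. Let $E_0$ be the $b^3$-neighborhood of the union of the large clusters. Let $E$ be the union of $E_0$ and of all clusters that meet $E_0$. Then $E$ is a function of $\Dis$, and $E\cap\Dis$ is a union of clusters. We claim that
\begin{equation}\label{E}
\text{if $N_\rho(x)$ misses $\Bad(\si)\cup\Bad(\eta)$, then}\quad x\in E\iff\bar\si_x\neq\bar\eta_x .
\end{equation}
Indeed, $\bar\si$ and $\bar\eta$ are then constant on $N_\rho(x)$. Call a site $y$ exceptional if $\si_y\neq\bar\si_y$ or $\eta_y\neq\bar\eta_y$. Such a site lies in the interior of a contour with fewer than $b$ sites. An $R$-connected set of $b^3$ exceptional sites is contained in $\Bad(\si)\cup\Bad(\eta)$, by Lemma \ref{chain} with $b\leq m\leq b^4$. So $N_\rho(x)$ contains no such set.

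If $\bar\si_x=\bar\eta_x$, all sites of disagreement in $N_\rho(x)$ are exceptional. No large cluster then comes within distance $(R+1)b^3$ of $x$, and $x\notin E$. If $\bar\si_x\neq\bar\eta_x$, all sites of agreement in $N_\rho(x)$ are exceptional. By planar duality, a two-dimensional square of side $b^3$ containing $x$ is crossed by a connected path of agreement or by one of disagreement. The first is excluded, so $x\in E_0$. This proves \eqref{E}.

\step{2}{An auxiliary interface}
Put $M=|\La_0|$ and $Q=\{1,\dots,M\}^d$. Let $\Psi(\eta)$ be the number of $v\in Q$ such that
\[
\bar\eta=-\ \text{ on }\La_0+v\qquad\text{and}\qquad\bar\eta=+\ \text{ on }\La_0+v+2Me_1 .
\]
This depends on the spins in the disjoint boxes $Q_1=N_{2n^4}(Q)$ and $Q_2=Q_1+2Me_1$. If these two boxes are sampled independently from $\Pr^-$ and $\Pr^+$, then $\Psi\geq\frac34M^d$ with probability at least $\frac12$, by \eqref{typ} and Markov's inequality. A change of boundary condition alters probabilities in $Q_1$ by a factor at most $\exp(C_1M^{d-1})$. Hence
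\[
\Pr^+\big(\Psi\geq\tfrac34M^d\big)\geq\tfrac12\exp(-C_1M^{d-1}).
\]

Let $\kappa=4C_1+4$, and let $\nu$ be the probability measure proportional to $e^{\kappa\Psi/M}\,\Pr^+$. The last bound gives $\nu(\Psi<\frac12M^d)\leq2\exp(-M^{d-1})$. Also $\nu\leq\exp(\kappa M^{d-1})\,\Pr^+$. By \eqref{bad}, the event
\[
\caN=\big\{\Psi(\eta)\geq\tfrac12M^d,\ \ |\Bad(\eta)\cap B_{5M}|\leq2\kappa M^{d-1}\rho^d\big\}
\]
therefore has $\nu(\caN)\geq\frac12$.

Flipping spins inside a translate of $\La_0$ changes $\Psi/M$ by at most $C$. Moreover, translates of $\Pr^+$ are Gibbs measures, since $H$ is translation invariant. So for $S\subset\La_0$, inequality \eqref{exch} holds for $\nu$ and for all its translates, up to a constant factor.

\step{3}{Placing the interface}
In this step and the next, $\si$ is regular, $\La$ is a box with $N_{10\rho}(\La)\subset\La_0$, and $\si$ is quiet on $N_{10\rho}(\La)\setminus\La$. Put
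\[
D=\{x\in\La:\bar\si_x=-\},\qquad U=N_{2\rho}(\Bad(\si)\cap\La).
\]
The inner boundary of $D$ lies in $\Bad(\si)$. Thus $|U|\lesssim n$ and $|D|\lesssim n\ell$. We assume that $|D|>3\Delta$.

Let $\eta^0\in\caN$. For $v\in B_{3M}$, let $\eta$ be the translate $\eta_x=\eta^0_{x+v}$, and put
\[
G=\{x\in D:\bar\eta_x=+\},\qquad U'=N_{2\rho}(\Bad(\eta)),\qquad Z=U\cap U'.
\]
Here $G$ is the protruding slice, and $Z$ is where the two interfaces cross. We claim that for some $v$
\begin{equation}\label{place}
\Delta\leq|G|\leq2\Delta,\qquad|Z|\lesssim n\ell^{-4/5},\qquad|D\cap U'|\lesssim n\ell^{1/5}.
\end{equation}

When $v$ moves by $e_1$, $|G|$ changes by at most $|D\triangle(D+e_1)|\lesssim n$. If $v$ is counted by $\Psi(\eta^0)$, then $|G|=0$ at $v$ and $|G|=|D|$ at $v+2Me_1$. At least $\frac12M^{d-1}$ lines in the direction $e_1$ contain such a $v$. Each of them contains $\gtrsim\Delta/n=\ell^{4/5}$ positions in $B_{3M}$ with $\Delta\leq|G|\leq2\Delta$.

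On the other hand, for every $F\subset\La_0$ the definition of $\caN$ gives
\[
\sum_{v\in B_{3M}}|F\cap U'|\lesssim|F|\,M^{d-1}.
\]
Take $F=U$ and $F=D$, and apply Markov's inequality to the $\gtrsim M^{d-1}\ell^{4/5}$ positions just found. This proves \eqref{place}. We select the lexicographically first suitable $v$.

\step{4}{Cutting off a slice}
Consider the set $E$ of the pair $(\si,\eta)$. Call $x\in E$ \emph{removable} if one of the following holds:
\begin{itemize}
\item $N_\rho(x)$ misses $\Bad(\si)$, and $\bar\si_x=-$;
\item $N_\rho(x)$ misses $\Bad(\eta)$, and $\bar\eta_x=+$.
\end{itemize}
By \eqref{E}, the two conditions are equivalent when $N_\rho(x)$ misses both bad sets. It follows that if $x\in N_{5\rho}(\La)\setminus Z$ is removable, then so is every site of $E\cap N_R(x)$. Also, since $\si$ is quiet around $\La$, no site of $N_{5\rho}(\La)\setminus N_\rho(\La)$ is removable.

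A \emph{piece} is an $R$-connected component of $E\setminus Z$ that contains a removable site of $N_\rho(\La)$. By what precedes, pieces lie in $N_\rho(\La)$ and consist of removable sites. With $T_0=U\cup(D\cap U')$, we deduce from \eqref{E} that
\begin{equation}\label{sandwich}
G\setminus T_0\ \subset\ \text{union of the pieces}\ \subset\ G\cup T_0 .
\end{equation}
The inner boundary of $G$ is contained in $T_0$. Put $T=N_\rho(T_0)$. For $x\notin T$ there are thus two possibilities:
\begin{equation}\label{dich}
\text{$N_\rho(x)$ lies in $G$ and in a single piece, or it meets no piece.}
\end{equation}
In particular the inner boundaries of the pieces lie in $T$. By \eqref{place} and the isoperimetric inequality, there is a deterministic $\tau\lesssim n\ell^{1/5}$ with
\[
|T|\leq\tau,\qquad\sum_{\text{pieces }K}|K|^{1-1/d}\leq\tau .
\]

Let $A$ be the union of the pieces $K$ with $|K|^{1/d}\geq\Delta/(4\tau)$. Their number is at most $4\tau^2/\Delta\lesssim n\ell^{-2/5}$. The other pieces have total volume at most $\Delta/4$. By \eqref{sandwich},
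\[
\tfrac34\Delta-\tau\leq|A|\leq2\Delta+\tau\leq3\Delta .
\]

Let $\si^*$ be equal to $\eta$ on $A$ and to $\si$ elsewhere. By \eqref{dich}, $\overline{\si^*}$ equals $+$ on $A\setminus T$ and equals $\bar\si$ outside $A\cup T$. So the set $D^*=\{x\in N_{10\rho}(\La):\overline{\si^*}_x=-\}$ is contained in $(D\setminus A)\cup T$. Since $A\subset D\cup T$,
\begin{equation}\label{progress}
|D^*|\leq|D|-|A|+2\tau\leq|D|-\Delta/2 .
\end{equation}

Two facts will bound the cost of this move. First, $\partial(A\cap\Dis)\subset Z$, because $E\cap\Dis$ is a union of clusters. Second, call \emph{code} the data consisting of $v$, the set $Z$, and one site in each piece of $A$. Given the code, $A$ is a function of $\Dis$. The number of possible codes is at most $e^{\lambda}$, with $\lambda\lesssim n\ell^{-2/5}$.

\step{5}{Iteration and change of measure}
Let $m=m(\si)$ be the least element of $\{n^3+3ni:0\leq i<n^2\}$ such that $\si$ is quiet on $B_{m+3n}\setminus B_m$. If $\si$ is regular, one of these annuli misses $\Bad(\si)$. If $\si$ is not quiet on that annulus, then the annulus lies in the interior of a contour. This contour has at least $n^3$ sites, and its bounding box contains $0$. Hence
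\begin{equation}\label{mdef}
\Pr(m\text{ is undefined})\leq2e^{-2n}.
\end{equation}

Let $\si$ have law $\Pr$. If $m$ is defined, put $X_0=\si$. Given $X_j$, take $\La=B_{m+10\rho j}$, define $D$ as in Step 3 from $X_j$, and proceed as follows.
\begin{itemize}
\item If $X_j$ is not regular, the procedure \emph{fails}.
\item If $X_j$ is regular and $|D|\leq3\Delta$, the procedure \emph{stops}.
\item Otherwise, draw an independent $\eta^0$ from $\nu(\,\cdot\mid\caN)$ and put $X_{j+1}=X_j^*$.
\end{itemize}
By \eqref{progress} there are $\lesssim n\ell/\Delta=\ell^{1/5}$ rounds. A round changes spins only in $N_\rho(\La)$. So the quietness needed in the next round is preserved, and all changes occur in $B_{m+n/2}$.

Suppose that the law of $X_j$, restricted to the event that it is defined, is at most $a_j\Pr$. We go from $X_j$ to $X_{j+1}$ by flipping the sites of $A\cap\Dis$ in the order of Lemma \ref{width}. For a fixed code, the set $S_i$ of the first $i$ sites is a function of $\Dis$, and
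\[
|\partial S_i|\leq|Z|+C(3\Delta)^{1-1/d}\leq Cn^\vartheta .
\]
For the whole set we have the better bound $|\partial(A\cap\Dis)|\leq|Z|\lesssim n\ell^{-4/5}$.

Apply \eqref{exch} and sum over the codes. This shows that we can take $\log a_{j+1}-\log a_j\lesssim n\ell^{-2/5}$. Since $a_0=1$ and $n\ell^{-1/5}=n^{1-1/(5d-5)}$, we get $a_j\leq\exp(n^\vartheta)$ in all rounds. In the same way, each intermediate configuration has law at most $\exp(Cn^\vartheta)\,\Pr$. By \eqref{bad}, the procedure fails with probability at most $n\exp(n^\vartheta-2n)\leq e^{-n}$.

To finish the path, draw an independent $\zeta$ from $\Pr$ conditioned to be quiet on $\La_0$. Its law is at most $2\Pr$, by \eqref{typ}. Let $\Theta(\si,\zeta)$ be obtained from $\si$ by flipping all clusters of $\Dis(\si,\zeta)$ that meet $B_{m+n}$. By \eqref{E}, no large cluster meets $B_{m+2n}\setminus B_{m+n}$, so the flipped clusters lie in $B_{m+2n}$. The configuration $\Theta(\si,\zeta)$ equals $\zeta$ on $B_{m+n}$. For given $m$, it does not depend on the spins of $\si$ in $B_{m+n/2}$.

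If the procedure stops at $X_j$, we can therefore reach $\Theta(\si,\zeta)$ from $X_j$ by flipping the clusters of $\Dis(X_j,\zeta)$ that meet $B_{m+n}$. By \eqref{E}, the large ones lie in $D\cup N_\rho(\Bad(X_j)\cap\La_0)$. So each of these clusters has at most $4\Delta$ sites. Flip them one after the other in a fixed order, each along the enumeration of Lemma \ref{width}. By \eqref{exch}, summed over the values of $m$ and $j$, every configuration on the way again has law at most $\exp(Cn^\vartheta)\,\Pr$.

Unless the procedure fails, we have joined $\si$ to $\Theta(\si,\zeta)$ by at most $n|\La_0|$ single flips in $\La_0$. Telescope along this path. In case of failure, bound the difference by $\sum_{x\in\La_0}\delta_xf$. We obtain
\begin{multline}\label{local}
\E\big[(f(\si)-f(\Theta(\si,\zeta)))^2;\ m\text{ is defined}\big]\\
\leq e^{Cn^\vartheta}\sum_{x\in\La_0}\E(\nabla_xf)^2+e^{-n}|\La_0|\sum_{x\in\La_0}(\delta_xf)^2 .
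\end{multline}

\step{6}{Conclusion}
Let $\si,\si'$ be independent with law $\Pr$, and independent of $\zeta$. Let $\caC_0$ be their cluster at the origin. Then $\si^{\caC_0}$ also has law $\Pr$. If $|\caC_0|\leq n^2$, then $\caC_0\subset B_{Rn^2}$, so $\si$ and $\si^{\caC_0}$ have the same $m$ and the same $\Theta$.

Apply \eqref{local} to both configurations, and use \eqref{mdef}. This bounds $\E[(\nabla_{\caC_0}f)^2;|\caC_0|\leq n^2]$ by $6$ times the right-hand side of \eqref{local}. The same estimate holds around every site, since translates of phases are phases. We sum these estimates over all sites. By \eqref{tail}, the clusters with more than $n^2$ sites contribute at most $Ce^{-cn}\|\delta f\|_2^2$. Lemma \ref{cov} now yields \eqref{goal}, and hence the bound on $\alpha$.

Finally, \eqref{dyn}, \eqref{speed} and \eqref{wpi} give, for $s\leq t$,
\[
\frac{d}{ds}\Var(S_sf)\leq-\frac c{\alpha(r)}\Big(\Var(S_sf)-Cr(1+t)^{2d}\|\delta f\|_2^2\Big).
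\]
Thus $\Var(S_tf)\leq C\big(e^{-ct/\alpha(r)}+r(1+t)^{2d}\big)\|\delta f\|_2^2$. Take $\log(1/r)$ to be a small multiple of $(\log t)^{1/\vartheta}$, so that $\alpha(r)\leq\sqrt t$. The factor $(1+t)^{2d}$ is absorbed because $1/\vartheta>1$.
\end{proof}

\begin{remark}
We do not claim that $\vartheta$ is optimal. However, Shore, Holzer and Sethna \cite{shs} argue that in $d=3$ a weak antiferromagnetic coupling between next-nearest neighbors protects a cubic droplet of side $L$ by a barrier of order $L$. This suggests that no rate better than $\exp(-C(\log t)^2)$ holds for all the three-dimensional models of Theorem \ref{main}. We have not proved this.
\end{remark}

\section{A field with polynomial relaxation}\label{plaq}

Let $d=3$ and $H(\si)=-J\sum_p\prod_{x\in p}\si_x$, where $J>0$ and the sum is over all unit squares (plaquettes). By the Griffiths inequalities, the measures in cubes with plus boundary condition converge to a translation-invariant Gibbs measure $\Pr$.

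\begin{theorem}\label{power}
For $J$ large enough, $\Pr$ has exponentially decaying correlations and satisfies the weak Poincar\'e inequality with $\Phi(f)=\|\delta f\|_2^2$. The optimal $\alpha$ satisfies $r^{-c}\leq\alpha(r)\leq r^{-C}$ for small $r$. For all $t\geq2$ and all local $f$,
\[
\Var(S_tf)\leq Ct^{-c}\|\delta f\|_2^2,\qquad\Var(S_t\si_0)\geq t^{-C}.
\]
\end{theorem}

In particular the Poincar\'e inequality fails, so Theorem \ref{collapse} does not extend to $q=2$.

\begin{proof}
\step{1}{Polymers}
Let $\caB(\si)$ be the set of \emph{broken} plaquettes, those whose spins have product $-1$. Each costs energy $2J$. For finite $A$, let $\caB(A)$ be the set of plaquettes containing an odd number of sites of $A$. Then $\caB(\si^A)=\caB(\si)\triangle\caB(A)$. Two plaquettes are adjacent if they are faces of a common unit cube. The components of $\caB(\si)$ are the \emph{polymers} of $\si$.

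We claim that every finite polymer $\pi$ equals $\caB(K)$ for a unique finite set $K=K(\pi)$. Identify finite sets of sites with Laurent polynomials in $z_1,z_2,z_3$ over $\Z/2\Z$, and put $t_i=1+z_i$. Index plaquettes by their maximal corners. The plaquettes of $\caB(A)$ in directions $i,j$ are then given by $t_it_jA$. In a unit cube, the three pairs of opposite faces contain the same number of broken plaquettes modulo $2$. Hence
\[
t_3\pi_{12}=t_2\pi_{13}=t_1\pi_{23}.
\]
The $t_i$ are non-associated primes in a unique factorization domain. So the common value has the form $t_1t_2t_3K$, which proves the claim.

A coordinate plane that meets $K(\pi)$ contains at least four plaquettes of $\pi$. Indeed it contains one, at a lexicographically extreme site, and each row and each column of plaquettes contains an even number. Consequently $K(\pi)$ lies in the bounding box of $\pi$. Also, in a cube with plus boundary condition, $K(\pi)$ lies in that cube.

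Polymers can thus be erased, and $\pi_1,\dots,\pi_k$ are all present with probability at most $\prod_ie^{-2J|\pi_i|}$. For large $J$ we have $\sum_{\pi\ni p}e^{-J|\pi|}\leq1$. Summing over the families that cover a finite set $F$ of plaquettes, we get
\begin{equation}\label{pp}
\Pr\big(F\subset\caB(\si)\big)\leq e^{-J|F|}.
\end{equation}
These bounds are uniform in the volume. So, $\Pr$-almost surely, each site lies in finitely many of the sets $K(\pi)$, and $\si$ is obtained from the plus configuration by flipping all of them. Also $\E\si_0\geq\frac12$ for large $J$.

\step{2}{Upper bounds}
Let $\si,\si'$ be independent, $\xi=\si\si'$, and $\caK=\{K(\pi):\pi\text{ a polymer of }\xi\}$. By \eqref{pp}, a set $F$ is contained in $\caB(\si)\cup\caB(\si')$ with probability at most $(2e^{-J})^{|F|}$. Hence each site lies in the bounding boxes of finitely many components of this union, and all components are finite. Grouping the polymers of $\si$, $\si'$ and $\xi$ by these components, we see that $\xi$ is obtained by flipping all members of $\caK$.

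A plaquette of $\caB(\xi)$ is broken in exactly one of the two samples. Flipping $K(\pi)$ in both therefore preserves the total energy, and $\caK$ is admissible.

In the formula for $\Cov(f,g)$ in the proof of Lemma \ref{cov}, the sum vanishes unless some member of $\caK$ meets both supports. This gives the exponential decay of correlations.

Next, if $K$ is finite and $K'=K\cap\{x_i<a\}$, then $|\caB(K')|\leq2|\caB(K)|$. Indeed, a plaquette of $\caB(K')$ inside the half-space belongs to $\caB(K)$. Any other plaquette of $\caB(K')$ has a side in the plane $\{x_i=a-1\}$ with exactly one endpoint in $K$. Translating this side in the direction $-e_i$, we sweep through a plaquette of $\caB(K)$, and different sides give different plaquettes.

A planar slice is the symmetric difference of two such intersections. It follows that every lexicographic initial segment $S$ of $K(\pi)$ satisfies $|\caB(S)|\leq(2+8+32)|\pi|$. Flipping $S$ in both samples thus changes the energy by at most $C|\pi|$.

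Let $\caK'$ consist of the $K(\pi)$ with $|\pi|\leq n$. Each has at most $Cn^3$ sites, and each site lies in at most $Cn^3$ of them. Telescoping in lexicographic order and changing measure as in Proposition \ref{one}, we get the first bound in \eqref{split}. The second follows from
\[
\E\sum_{K\in\caK'',\,K\ni x}|K|\leq\sum_{m>n}m^6\,(C_0e^{-J})^m,
\]
where $C_0$ is an absolute constant. Corollary \ref{poly} gives both upper bounds.

\step{3}{A trap}
Let $Q$ be a cube of odd side $L$ centered at the origin. The set $\caB(Q)$ consists of $12L$ plaquettes along its edges. Let $\caA$ be the event that every polymer of $\si^Q$ meeting $\caB(Q)$ has fewer than $L/2$ plaquettes. This event depends on at most $CL^3$ spins. By \eqref{gibbs} and \eqref{pp}, for large $L$,
\begin{equation}\label{mass}
\Pr(\caA)\geq\tfrac12e^{-24JL}.
\end{equation}

In a coordinate plane, the plaquettes of $\caB(Q)$ are at distance $L$ from each other. A polymer $\pi$ with $|\pi|<L/2$ contains at most one of them. If it does, it has at least four plaquettes in that plane. So on $\caA$, every polymer $\pi$ of $\si^Q$ satisfies $|\pi\cap\caB(Q)|\leq|\pi|/4$.

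Flipping $K(\pi)$ in $\si$ repairs the plaquettes of $\pi\setminus\caB(Q)$ and breaks those of $\pi\cap\caB(Q)$. This lowers the energy by at least $J|\pi|$, and the new configuration is still in $\caA$. Therefore
\begin{equation}\label{trap}
\Pr\big(\pi\text{ is a polymer of }\si^Q\mid\caA\big)\leq e^{-J|\pi|}.
\end{equation}
For large $J$ it follows that, given $\caA$, the origin lies in no set $K(\pi)$ with probability at least $\frac12$. Thus $\E(\si_0\mid\caA)\leq0$. Since $\E\si_0\geq\frac12$, we also get $\Pr(\caA)\leq\frac12$.

A single flip modifies $12$ plaquettes and can merge only a bounded number of polymers. So if $\si\in\caA$ and $\si^x\notin\caA$, then $\si^Q$ has a polymer of at least $cL$ plaquettes within bounded distance of $x$. By \eqref{trap} and \eqref{gibbs}, for large $L$,
\begin{equation}\label{neck}
\caE(\one_\caA,\one_\caA)\leq e^{-cL}\,\Pr(\caA).
\end{equation}

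\step{4}{Lower bounds}
Inserting $\one_\caA$ in \eqref{wpi} gives
\[
\tfrac12\Pr(\caA)\leq\alpha(r)e^{-cL}\,\Pr(\caA)+CrL^3 .
\]
Take $L$ to be a small multiple of $\log(1/r)$. By \eqref{mass} the last term is negligible, and $\alpha(r)\geq r^{-c}$.

By stationarity and the spectral theorem,
\[
\|S_t\one_\caA-\one_\caA\|_1=2\,\E\big[\one_\caA(\one_\caA-S_t\one_\caA)\big]\leq Ct\,\caE(\one_\caA,\one_\caA).
\]
If $L$ is a large multiple of $\log t$, this is at most $\Pr(\caA)/4$ by \eqref{neck}. Reversibility and $\E(\si_0\mid\caA)\leq0$ then give $\E[\one_\caA\,S_t\si_0]\leq\Pr(\caA)/4$. Hence
\[
\tfrac14\Pr(\caA)\leq\E\big[\one_\caA(\E\si_0-S_t\si_0)\big]\leq\big(\Pr(\caA)\Var(S_t\si_0)\big)^{1/2}.
\]
By \eqref{mass}, $\Var(S_t\si_0)\geq\Pr(\caA)/16\geq t^{-C}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bcr} F. Barthe, P. Cattiaux, C. Roberto, Concentration for independent random variables with heavy tails, \emph{Appl. Math. Res. Express} (2005), 39--60.

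\bibitem{vdb} J. van den Berg, A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet, \emph{Comm. Math. Phys.} 152 (1993), 161--166.

\bibitem{vdbm} J. van den Berg, C. Maes, Disagreement percolation in the study of Markov fields, \emph{Ann. Probab.} 22 (1994), 749--763.

\bibitem{bkmp} N. Berger, C. Kenyon, E. Mossel, Y. Peres, Glauber dynamics on trees and hyperbolic graphs, \emph{Probab. Theory Related Fields} 131 (2005), 311--340.

\bibitem{bm} T. Bodineau, F. Martinelli, Some new results on the kinetic Ising model in a pure phase, \emph{J. Stat. Phys.} 109 (2002), 207--235.

\bibitem{cckr} J.-R. Chazottes, P. Collet, C. K\"ulske, F. Redig, Concentration inequalities for random fields via coupling, \emph{Probab. Theory Related Fields} 137 (2007), 201--225.

\bibitem{crv} J.-R. Chazottes, F. Redig, F. V\"ollering, Poincar\'e inequality for Markov random fields via disagreement percolation, arXiv:1012.2489.

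\bibitem{enflo} P. Enflo, On the nonexistence of uniform homeomorphisms between $L_p$-spaces, \emph{Ark. Mat.} 8 (1969), 103--105.

\bibitem{fv} S. Friedli, Y. Velenik, \emph{Statistical Mechanics of Lattice Systems}, Cambridge University Press, 2017.

\bibitem{gal} A. Galanis, D. \v Stefankovi\v c, Low-temperature sampling via equilibrium disagreements, arXiv:2611.08416.

\bibitem{gg} S. Ganguly, R. Gheissari, Polynomial mixing for 2D Ising with plus boundary conditions, arXiv:2611.31180.

\bibitem{gs} R. Gheissari, A. Sinclair, Low-temperature Ising dynamics with random initializations, \emph{Ann. Appl. Probab.} 33 (2023).

\bibitem{hf} D. A. Huse, D. S. Fisher, Dynamics of droplet fluctuations in pure and random Ising systems, \emph{Phys. Rev. B} 35 (1987), 6841--6846.

\bibitem{ligg} T. M. Liggett, \emph{Interacting Particle Systems}, Springer, 1985.

\bibitem{lip} A. Lipowski, Glassy behaviour and semi-local invariance in Ising model with four-spin interaction, \emph{J. Phys. A} 30 (1997), 7365--7373.

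\bibitem{lmst} E. Lubetzky, F. Martinelli, A. Sly, F. L. Toninelli, Quasi-polynomial mixing of the 2D stochastic Ising model with ``plus'' boundary up to criticality, \emph{J. Eur. Math. Soc.} 15 (2013), 339--386.

\bibitem{ps} V. Paliy, Y. Sohn, Rapid mixing within a phase for Ising models, arXiv:2610.23777.

\bibitem{rw} M. R\"ockner, F.-Y. Wang, Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups, \emph{J. Funct. Anal.} 185 (2001), 564--603.

\bibitem{shs} J. D. Shore, M. Holzer, J. P. Sethna, Logarithmically slow domain growth in nonrandomly frustrated systems: Ising models with competing interactions, \emph{Phys. Rev. B} 46 (1992), 11376--11404.

\bibitem{sz} D. W. Stroock, B. Zegarli\'nski, The logarithmic Sobolev inequality for discrete spin systems on a lattice, \emph{Comm. Math. Phys.} 149 (1992), 175--193.

\bibitem{zah} M. Zahradn\'ik, An alternate version of Pirogov--Sinai theory, \emph{Comm. Math. Phys.} 93 (1984), 559--581.

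\end{thebibliography}

\end{document}
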